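# Ranks Determine Geodesic Spaces up to Scale: Linear-Time Inversion, and Gromov-Wasserstein Equivalence under Bounded Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Replacing costs by their ranks is a cheap way to protect Gromov-Wasserstein (GW) comparisons from outliers and changes of scale. We determine how much geometry survives this step for geodesic spaces, even when each row of the cost matrix is ranked separately. On closed Riemannian manifolds with bounded dimension, geometry and density, we prove that rank-based GW is bi-Lipschitz equivalent to scale-normalized GW. The equivalence holds for every transport plan and across dimensions. Under a measure contraction condition alone, we obtain a Hölder bound whose exponent is sharp for that class. We also invert the rank transform. Given the neighbor rankings of $n$ points that are $\delta$-dense in any geodesic space, an $O(n^2)$ algorithm recovers all distances up to scale with error $O(\delta)$, with an absolute constant. Finally, for the manifolds above with dimension bound $N\ge3$, the ranks of a $\kappa$-corrupted sample attain the minimax estimation rate $\kappa+n^{-1/N}$ in GW distance. The estimator in this last result is not claimed to be efficient.

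## 1 Introduction

The Gromov-Wasserstein distance (Mémoli, 2011) compares two measures on unrelated spaces through their internal costs. It presumes that the two costs are numerically comparable. In practice they may have different units, pass through unknown nonlinearities, or contain gross errors.

**Ranks in Heterogeneous Comparison.** Sato et al. (2020) proposed to replace each cost by its normalized rank. They observed that this makes both GW and their anchor distances far more resistant to scaling and noise on 3D shapes. Ordinal information has since been used to compare and align learned representations (Soares et al., 2026; Zhao et al., 2026). The price of this step is unclear. Ranks erase the histogram of distances, and ranking row by row erases one histogram per point. Can two spaces with nearly the same ranks be far apart in GW distance, after correcting for scale?

**Recovering Distances from Their Order.** Uniqueness under exact agreement goes back to Shepard (1966) and Beals and Krantz (1967). For Euclidean samples, consistency was proved by Kleindessner and von Luxburg (2014) and extended by Arias-Castro et al. (2023). Hashimoto et al. (2015) proved consistency from neighbor graphs.

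For $\delta$-dense subsets of a Euclidean domain, Arias-Castro (2017) bounds the error of every consistent embedding by $O(\delta)$ when all distances are compared. He reports $O(\sqrt\delta)$ when only distances from a common point are compared. In the latter case, Ellenberg and Jain (2019) obtain $O(\delta\log(1/\delta))$ on an interval.

The closest work to ours is that of Le Gouic (2023), who treats an unknown geodesic space. He uses repeated bisection and exact comparisons of all pairs of distances, and obtains error $O(\delta\log(1/\delta))$. None of these results controls an average discrepancy along a transport plan, which is what GW measures.

**From Anchors to Rulers.** Two metric operations can be read from neighbor rankings. A radius can be halved, by finding the nearest point that is at least halfway to a target. A radius can also be subtracted from a distance, by growing a second ball until it touches the first. Together these operations generate all fractions of a length, as in the functional equations of de Rham (1957). The recursion contracts, so its errors do not accumulate.

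**Contributions.** We prove that rank-based GW and normalized GW are equivalent up to constants on closed manifolds of bounded geometry and density (Theorem 1). We find the sharp Hölder exponent under measure contraction alone (Theorem 2 and Proposition 3). For approximately geodesic finite spaces, we invert the ranks in time linear in the input size (Theorem 4). Compared with Le Gouic's result, this removes the logarithm, uses only comparisons within rows, and tolerates mistakes between nearly equal distances. Lastly, we derive minimax rates for corrupted samples from these manifolds (Theorem 8). All proofs are in Appendix A.

## 2 Gromov-Wasserstein Distances and Ranks

Throughout, $1\le p<\infty$, $N\ge1$ is an integer, and $\Lambda\ge1$.

**Gromov-Wasserstein Distance.** For two probability spaces with bounded costs $c_1,c_2$, the distortion of a coupling $\pi$ is
$$\|c_1(x,x')-c_2(y,y')\|_{L^p(\pi\otimes\pi)}.$$
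Its infimum over couplings is $\mathrm{GW}_p$. This satisfies the triangle inequality, also for asymmetric costs (Chowdhury and Mémoli, 2019).

For metric measure spaces $X,Y$, we remove scale by dividing each metric by its mean. We write $D_p(\pi)$ for the resulting distortion and $\overline{\mathrm{GW}}_p(X,Y)$ for its infimum.

**Rank Costs.** On $(X,d,\mu)$, the rank cost is $F_x(d(x,x'))$, for one of two choices of $F_x$:
$$\text{pooled: } F_x(r)=(\mu\otimes\mu)\{d\le r\},\qquad \text{anchor-wise: } F_x(r)=\mu\{d(x,\cdot)\le r\}.$$
The first is the population version of the transform of Sato et al. The second ranks each row separately, and ignores a different increasing distortion at each anchor. We write $R_p(\pi)$ for the distortion of the rank costs and $\mathrm{RGW}_p(X,Y)$ for its infimum. The same choice is made in both spaces.

**Geodesic Spaces.** Some assumption is needed, since $d$ and $\sqrt d$ have the same ranks. Let $\mathcal G(N,\Lambda)$ consist of the compact geodesic spaces of diameter 1, with a fully supported probability measure $\mu$, that have the following property. There is a random constant-speed minimizing geodesic $(\gamma_t)_{0\le t\le1}$ with $(\gamma_0,\gamma_1)\sim\mu\otimes\mu$ and
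$$\mathrm{Law}(\gamma_s,\gamma_t)\le \Lambda|t-s|^{-N}\,\mu\otimes\mu\qquad(s\ne t).\tag{1}$$
This is a version of the measure contraction property of Sturm (2006) and Ohta (2007). Straight segments verify it for convex bodies in normed spaces of dimension at most $N$. Multiplying $\mu$ by a density bounded above and below only changes $\Lambda$.

Condition (1) also holds on closed connected manifolds of dimension at most $N$, with $\Lambda$ depending on $N$ and a lower Ricci bound. Indeed, by Bishop's Jacobian comparison, contraction toward a point by a factor $t$ multiplies densities by at most $Ct^{-N}$. The pair $(\gamma_s,\gamma_t)$ arises from two such contractions.

**Bounded Geometry.** Let $\mathcal M(N,\Lambda)$ consist of the closed connected Riemannian manifolds of dimension at most $N$ and diameter 1, with sectional curvatures in $[-\Lambda,\Lambda]$, injectivity radius at least $1/\Lambda$, and a probability density in $[1/\Lambda,\Lambda]$. Then $\mathcal M(N,\Lambda)\subset\mathcal G(N,\Lambda')$ for some $\Lambda'=\Lambda'(N,\Lambda)$. After rescaling, every closed connected manifold of positive dimension with a density bounded above and below belongs to one of these classes.

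## 3 Rank Distances and Plans

The results of this section hold for both pooled and anchor-wise ranks. The constants $c,C>0$ depend only on $N,\Lambda,p$.

**Equivalence on Manifolds.** Under bounded geometry, ranking loses the scale and at most a constant factor.

**Theorem 1.** *For all $X,Y\in\mathcal M(N,\Lambda)$ and every coupling $\pi$ of their measures,*
$$c\,R_p(\pi)\le D_p(\pi)\le C\,R_p(\pi).$$
*In particular, $c\,\mathrm{RGW}_p(X,Y)\le\overline{\mathrm{GW}}_p(X,Y)\le C\,\mathrm{RGW}_p(X,Y)$.*

The manifolds may differ in dimension and topology, and the plan is arbitrary. Hence a plan that is optimal for the ranks is optimal up to the factor $C/c$ for the true normalized distances.

**Measure Contraction Alone.** In the larger class, distances above any fixed threshold still obey a linear bound (Proposition 11). Short distances cause a loss.

**Theorem 2.** *For all $X,Y\in\mathcal G(N,\Lambda)$ and every coupling $\pi$,*
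$$c\,R_p(\pi)\le D_p(\pi)\le C\,R_p(\pi)^{\alpha},\qquad \alpha=\frac{N+p}{N(p+1)}.$$

For $p=1$, the exponent exceeds $1/2$ in every dimension. It cannot be improved in this class, even after optimizing over plans.

**Proposition 3.** *There is $\Lambda_0(N)$ such that, for arbitrarily small $h>0$, some $X,Y\in\mathcal G(N,\Lambda_0)$ satisfy*
$$\mathrm{RGW}_p(X,Y)\le Ch^{N+N/p},\qquad \overline{\mathrm{GW}}_p(X,Y)\ge ch^{1+N/p}.$$

## 4 Sweep Line Rank Inversion

This section makes no assumption on dimension, curvature or measure. Let $d$ be a pseudometric of diameter 1 on a set $Z$ of $n$ points, and let $\delta>0$. We call $d$ *$\delta$-geodesic* if, for all $z,z'$ and $0\le r\le d(z,z')$, some $w\in Z$ satisfies
$$d(z,w)\le r+\delta,\qquad d(w,z')\le d(z,z')-r+\delta.\tag{2}$$
Every $\delta$-dense subset of a geodesic space satisfies (2). So does the normalized metric of a connected unweighted graph of diameter at least $1/\delta$.

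The input is one total order $\preceq_z$ on $Z$ for each anchor $z$. We call these orders *$\delta$-accurate* if $u\preceq_zv$ implies $d(z,u)\le d(z,v)+\delta$.

**Theorem 4.** *Given $\delta$-accurate orders for a $\delta$-geodesic pseudometric $d$ of diameter 1, Algorithm 1 uses $O(n^2)$ operations and returns $\hat d$ with $\max|\hat d-d|\le C\delta$. The constant $C$ is absolute, and the algorithm does not need $\delta$. No algorithm guarantees error $o(\delta)$ on this class.*

**Summary of the Algorithm:** We calibrate two rows with a finely marked ruler. One sweep per anchor then gives all short distances, and four more sweeps per anchor give the long ones.

Let $B(z,v)=\{w:w\preceq_zv\}$, and let $\mathrm{near}(z,A)$ be the first point of $A$ in the order $\preceq_z$. Define
$$\mathrm{mid}(z,v)=\mathrm{near}\big(z,\ \{v\}\cup\{w:v\preceq_wz\}\big).$$

**Proposition 5.** *Under the assumptions of Theorem 4, for all $z,z',v$,*
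$$\big|d(z,\mathrm{mid}(z,v))-\tfrac12d(z,v)\big|\le4\delta,$$
$$\Big|\min_{w\in B(z,v)}d(z',w)-\big(d(z,z')-d(z,v)\big)_+\Big|\le6\delta.$$

Let $z^*$ be the last point in $\preceq_z$, and put $L_z=d(z,z^*)$. The *ruler of depth $k$ at $z$* has marks $v_t,v'_t$ for $t\in2^{-k}\{1,\dots,2^k\}$. Start from $v_1=z^*$ and $v'_1=z$. Process the other fractions by increasing denominator, and then by increasing value:
$$\begin{aligned}
t\le\tfrac12:&\quad v_t=\mathrm{mid}(z,v_{2t}),&& v'_t=\mathrm{mid}(z^*,v'_{2t}),\\
t>\tfrac12:&\quad v_t=\mathrm{near}(z,B(z^*,v'_{1-t})),&& v'_t=\mathrm{near}(z^*,B(z,v_{1-t})).
\end{aligned}$$

**Proposition 6.** *Under the same assumptions and at every depth, $d(z,v_t)$ and $d(z^*,v'_t)$ are within $22\delta$ of $tL_z$.*

**Algorithm 1: Rank Inversion**

1. Pick any $o\in Z$. For $z\in\{o,o^*\}$, build the ruler of depth $k=\lceil\log_2n\rceil$ and set $\rho_z(v)=2^{-k}\#\{t:v_t\preceq_zv\}$. Put $E(o,\cdot)=\rho_o$ and $E(o^*,\cdot)=\rho_{o^*}/\rho_{o^*}(o)$.
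2. For each $z$, choose $z'\in\{o,o^*\}$ with the larger $E(z',z)$, and set
$$S(z,v)=\min\Big\{\tfrac12,\ E(z',z)-\min_{w\in B(z,v)}E(z',w)\Big\}.$$
3. For each $z$, build the ruler of depth 2 at $z$, and set
$$T(z,v)=\sum_{j=1}^4\Big(S(z,v_{1/4})-\min_{w\in B(z,v)}S(v_{j/4},w)\Big)_+.$$
4. Return $\hat d=T/\max T$. If any denominator is zero, return the zero matrix.

**Time Complexity:** Each call to mid or near takes $O(n)$ time, and there are $O(n)$ calls. For a fixed anchor, the counts in Step 1 and the minima in Steps 2 and 3 are prefix statistics of $\preceq_z$. One sweep computes each of them for all $v$. The total is $O(n^2)$, or $O(n^2\log n)$ if the rows must first be sorted.

**Consequences.** The algorithm yields a uniform counterpart of Theorem 1, for the distortion that defines the Gromov-Hausdorff distance.

**Corollary 7.** *Let $X,Y$ be compact geodesic spaces of diameter 1, and let $\mathcal R\subset X\times Y$ project onto both. Suppose that no three elements $(x,y),(x',y'),(x'',y'')$ of $\mathcal R$ satisfy both*
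$$d_X(x,x')<d_X(x,x'')-\delta\quad\text{and}\quad d_Y(y,y')>d_Y(y,y'')+\delta.$$
*Then $|d_X(x,x')-d_Y(y,y')|\le C\delta$ on $\mathcal R\times\mathcal R$, with $C$ absolute.*

Inversion also helps anchor distances. On a round sphere or a flat torus with uniform measure, the pooled ranks seen from every anchor are uniformly distributed. The rank-based anchor distances of Sato et al. therefore cannot separate these spaces. In the setting of Theorem 4, one can instead apply their sweep line algorithm to $\hat d$. The Anchor Energy distance for $p=1$ is Lipschitz in the maximum norm of the costs. We thus obtain its value for the true diameter-normalized metrics within $O(\delta)$, from ranks alone, in $O(n^2\log n)$ time.

## 5 Robustness

Draw $x_1,\dots,x_n$ independently from $X$. We call a random matrix $\mathbf C$ a *$\kappa$-corrupted sample* of $X$ if there are nondecreasing functions $h_i$, possibly random, such that
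$$\mathbb E\,\frac1{n^2}\sum_{i,j}\min\{1,|h_i(\mathbf C_{ij})-d(x_i,x_j)|\}\le\kappa.$$
This covers additive noise, adversarial entries, outlying points, and a different increasing distortion in each row.

Let $\widetilde{\mathbf C}$ be the matrix of row ranks divided by $n$, with ties broken arbitrarily and uniform weights. Let $\mathrm{RGW}$ use anchor-wise ranks.

**Theorem 8.** *Let $N\ge3$ and $0\le\kappa\le1$. The constants below depend only on $N,\Lambda$.*

*(i) For $\kappa$-corrupted samples of $X,Y\in\mathcal G(N,\Lambda)$,*
$$\mathbb E\,\big|\mathrm{GW}_1(\widetilde{\mathbf C}^1,\widetilde{\mathbf C}^2)-\mathrm{RGW}_1(X,Y)\big|\le C(\kappa+n^{-1/N}).$$
*The same holds for pooled ranks if $h_i$ does not depend on $i$.*

*(ii) Some estimator $\hat X$, depending only on $\widetilde{\mathbf C}$, satisfies $\mathbb E\,\overline{\mathrm{GW}}_1(\hat X,X)\le C(\kappa+n^{-1/N})$ for all $X\in\mathcal M(N,\Lambda)$.*

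*(iii) If $\Lambda$ is large enough in terms of $N$, every estimator based on $\mathbf C$ has worst-case risk at least $c(\kappa+n^{-1/N})$ on $\mathcal M(N,\Lambda)$. The bound $cn^{-1/N}$ holds even when exact distances are observed.*

By Theorem 1, on these manifolds rank-based GW computed from corrupted data approximates the true normalized GW distance within a constant factor, up to the additive error in (i).

## 6 Conclusion

On manifolds of bounded geometry and density, ranking preserves the normalized GW cost of every plan up to constants. On dense subsets of arbitrary geodesic spaces, it can be undone in linear time, up to scale and the resolution of the sample.

Two questions remain. The example in Proposition 3 is not a manifold, so a better exponent may hold for Riemannian manifolds with only a lower Ricci bound. Also, Algorithm 1 has no guarantee against gross outliers, while the estimator in Theorem 8 has no running time guarantee. It would be useful to achieve both.

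## Appendix A: Proofs

Unless stated otherwise, $c,C$ and the constants in $\asymp$ depend only on $N,\Lambda,p$.

### A.1 Regularity of Rank Functions

**Lemma 9.** *Let $X\in\mathcal G(N,\Lambda)$. For either choice of ranks and every $x$:*

1. *$F_x$ is $C$-Lipschitz, and $cr^N\le F_x(r)\le Cr$ on $[0,1]$.*
2. *$c\le rF_x'(r)/F_x(r)\le C$ for almost every $r\in(0,1/4]$.*
3. *$F_{x'}(r)\le CF_x(r)$ whenever $d(x,x')\le r$.*

*Proof.* It suffices to treat anchor-wise ranks, since the pooled case follows by averaging. Let $m_x$ be the law of $d(x,\cdot)$. As $d(\gamma_0,\gamma_t)=t\,d(\gamma_0,\gamma_1)$, condition (1) gives
$$m_x(A)\le\Lambda t^{-N}m_x(tA)\qquad\text{for all Borel }A,\tag{3}$$
for each $t\in(0,1]$ and almost every $x$. Full support and weak continuity of $m_x$ extend this to every $x$. In particular, $F_x(r)\ge r^N/\Lambda$ on $[0,1]$ and $F_x(2r)\le CF_x(r)$. The doubling inequality gives part 3.

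Take $A=[r,r+h]$ with $h\le r/2$. For $s\le2r$, the set $\{t:s\in tA\}$ has length at most $2h/r$. Averaging (3) over $t\in[1/2,1]$ therefore gives $m_x(A)\le ChF_x(r)/r$. So $F_x$ is locally Lipschitz on $(0,\infty)$, with $F_x'\le CF_x/r$.

Next apply (3) to $A/t$ and average over $t\in[1/4,1]$. This gives
$$m_x(A)\ge c\,(h/r)\,m_x([3r/2,5r/2]).$$
For $r\le1/4$, some point lies at distance $2r$ from $x$. Its ball of radius $r/2$ lies in this annulus, and has mass at least $cF_x(r)$ by doubling. This proves part 2.

Finally, choose $x'$ with $d(x,x')\ge1/2$. For $r\le1/4$, the ball of radius $r$ about $x$ lies in an annulus of width $2r$ about $x'$, on which $F'_{x'}\le C$. Hence $F_x(r)\le Cr$, and then $F_x'\le C$. ∎

### A.2 Calibrating One Anchor

Fix $X,Y\in\mathcal G(N,\Lambda)$ and a coupling $\pi$. For $z=(x,y)$, let $F_z$ and $G_z$ be the rank functions of $x$ and $y$. For a pair $(z,z')$, write
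$$a=d_X(x,x'),\quad b=d_Y(y,y'),\quad U=F_z(a),\quad V=G_z(b),\quad e=|U-V|.$$
Let $\|\cdot\|_p$ be the norm of $L^p(\pi\otimes\pi)$, and put $\varepsilon=\|e\|_p=R_p(\pi)$. Both $U$ and $V$ are uniform on $[0,1]$. For anchor-wise ranks, this also holds conditionally on $z$.

The means $\bar a,\bar b$ lie in $[c,1]$ by Lemma 9. Since $|\bar b-\lambda\bar a|\le\|b-\lambda a\|_p$, we have
$$D_p(\pi)\le C\|b-\lambda a\|_p\qquad\text{for every }\lambda>0.\tag{4}$$

**The left inequality in Theorems 1 and 2.** Put $W=F_z(\bar ab/\bar b)$, so that $\|U-W\|_p\le CD_p(\pi)$. Both $W$ and $V$ are nondecreasing functions of $b$, and $U$ has the same law as $V$. Optimality of monotone couplings gives $\|W-V\|_p\le\|W-U\|_p$. For anchor-wise ranks, apply this argument conditionally on $z$. Thus $\varepsilon\le CD_p(\pi)$.

**Calibrations.** Choose a constant $r_0\le1/4$ such that $2F_z(r_0)<G_z(1/4)$ and $2G_z(r_0)<F_z(1/4)$ for all $z$. On $(0,r_0]$, define
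$$\phi_z=G_z^{-1}\circ F_z,\qquad\psi_z=F_z^{-1}\circ G_z.$$
These maps are mutually inverse wherever their compositions are defined. By Lemma 9, they lie between $cr^N$ and $Cr^{1/N}$. They are also increasing and uniformly bi-Lipschitz when both axes are logarithmic. The same lemma gives
$$\Big|\log\frac b{\phi_z(a)}\Big|\le\frac{Ce}U\qquad\text{if }0<a\le r_0\text{ and }e\le U/2.\tag{5}$$

**Chains.** Suppose that $a(w_{i-1},w_i)=r\in(0,r_0]$ for $i=1,\dots,k$. Let $u=F_{w_0}(r)$ and $E=\sum_{i\ne j}e(w_i,w_j)$. Then
$$b(w_0,w_k)\le k\,\phi_{w_0}(r)\exp(C_kE/u)\qquad\text{if }E\le c_ku.\tag{6}$$
Indeed, all $F_{w_i}(r)$ are comparable to $u$ by Lemma 9. Apply (5) with anchor $w_i$ to its two neighbors. It shows that consecutive steps have the same $b$-length up to a factor $\exp(C_kE/u)$. The first step has length $\phi_{w_0}(r)$ up to such a factor. The triangle inequality gives (6).

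**Lifts.** To *lift* random points of $X$, attach to each an independent draw from the conditional law of $\pi$ above it. A pair with law at most $K\mu\otimes\mu$ lifts to a pair with law at most $K\pi\otimes\pi$.

Consider the lifts of finitely many points $\gamma_t$ of the geodesic in (1). Their error sum $E$ has $L^p$ norm at most $C\varepsilon$, where $C$ also depends on the smallest gap between the times. The lifted endpoints have law $\pi\otimes\pi$. This averaging is in the spirit of the segment inequality of Cheeger and Colding (1996).

For an interval $I\subset(0,1/4]$ and functions $f_z$, put
$$[f]_I^p=\int\!\!\int_I|f_z(r)|^p\,F_z(r)^{p+1}\,\frac{dr}r\,d\pi(z).$$
Lemma 9 gives
$$[f]_I\asymp\|Uf_z(a)\mathbf 1_{a\in I}\|_p.\tag{7}$$
For pooled ranks, (7) requires that $f_z$ not depend on $z$. This holds in every use below, because $\phi_z$ then does not depend on $z$.

**Lemma 10.** *Let $H_{z,j}(r)=\log\dfrac{\phi_z(jr)}{j\phi_z(r)}$. There is a constant $r_1>0$ such that $[H_{\cdot,j}]_{(0,r_1)}\le C\varepsilon$ for $j=2,3$.*

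*Proof.* Lift $\gamma_0,\gamma_{1/j},\dots,\gamma_1$, and call the endpoints $z,z'$. Suppose that $a\le r_0$, and put $r=a/j$ and $u=F_z(r)$. If $E\le cu$, then (5) and (6) give
$$u\,(H_{z,j}(r))_+\le CE.$$
This also holds if $E>cu$, because $H_{z,j}$ is uniformly bounded. Take $L^p$ norms, and use (7) with $F_z(jr)\asymp F_z(r)$. We obtain $[(H_{\cdot,j})_+]_{(0,r_0/3)}\le C\varepsilon$.

For the negative part, choose $r_1\le r_0/3$ so small that $r\le r_1$ implies $s:=\phi_z(r)\le r_0/3$ and $\psi_z(3s)\le r_0$. Then
$$(H_{z,j}(r))_-=\Big(\log\frac{\phi_z(\psi_z(js))}{\phi_z(jr)}\Big)_+\le C\Big(\log\frac{\psi_z(js)}{j\psi_z(s)}\Big)_+.$$
Here $F_z(r)=G_z(s)$ and $dr/r\asymp ds/s$. The first half of the proof, with $X$ and $Y$ exchanged, bounds the right side. ∎

### A.3 A Common Scale for All Anchors

**Proposition 11.** *There is $\lambda\in[c,C]$ such that, for every $\eta>0$,*
$$\|(b-\lambda a)\mathbf 1_{\max(a,b)\ge\eta}\|_p\le C_\eta\,\varepsilon.$$

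*Proof.* Constants may now depend on $\eta$, which we may assume small. If one of $a,b$ is at least $\eta$ and the other is below a sufficiently small $\eta'=\eta'(\eta)$, then $e\ge c$ by Lemma 9. On such pairs, every bounded quantity is at most $Ce$. It therefore suffices to prove the bound on $\{a\ge\eta\}$ for every $\eta$, and we may assume there that $b\ge\eta'$.

Fix $k=\lceil1/r_1\rceil$, and put $\Phi_z(s)=k\phi_z(s/k)$ and $\Psi_z(s)=k\psi_z(s/k)$. Then $\Psi_z\circ\Phi_z$ is the identity on $(0,1]$.

*Step 1: complementary radii add up.* Fix $t_0>0$ and $t\in[t_0,1-t_0]$. Cut the random geodesic at time $t$, divide each part into $k$ equal steps, and lift the division points. On $\{a\ge\eta\}$, the steps have length bounded below.

Apply (6) from each endpoint. With the triangle inequality, this gives $b\le\Phi_z(ta)+\Phi_{z'}((1-t)a)+CE$. If $E$ is too large for (6), the inequality follows from $b\le1$. Repeating the argument in $Y$, we obtain, uniformly in $t$,
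$$\big\|\big(b-\Phi_z(ta)-\Phi_{z'}((1-t)a)\big)_+\mathbf 1_{a\ge\eta}\big\|_p\le C_{t_0}\varepsilon,\tag{8}$$
$$\big\|\big(a-\Psi_z(tb)-\Psi_{z'}((1-t)b)\big)_+\mathbf 1_{b\ge\eta'}\big\|_p\le C_{t_0}\varepsilon.\tag{9}$$

For a fixed pair $(z,z')$ and $t\in J=[1/4,3/4]$, define
$$\Delta(t)=\Phi_z(ta)+\Phi_{z'}((1-t)a)-b,\qquad\theta(t)=\frac{\Phi_z(ta)}{b+\Delta(t)}.$$
The function
$$\log\frac\theta{1-\theta}=\log\Phi_z(ta)-\log\Phi_{z'}((1-t)a)$$
is bounded and has derivative in $[c,C]$. Thus $\theta$ is a uniformly bi-Lipschitz map from $J$ into a fixed interval $[t_0,1-t_0]$.

If $\Delta(t)>0$, put $\omega=b/(b+\Delta(t))<1$. The logarithmic bi-Lipschitz property gives
$$\Psi_z(\theta b)=\Psi_z(\omega\Phi_z(ta))\le\omega^cta,\qquad\Psi_{z'}((1-\theta)b)\le\omega^c(1-t)a.$$
So the positive part in (9), evaluated at $\theta(t)$, is at least $(1-\omega^c)a\ge c'\Delta(t)$. Integrate (8) in $t$ to bound $\Delta_-$. Integrate (9) and change variables to bound $\Delta_+$. We get
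$$\big\|\,\|\Delta\|_{L^p(J)}\,\mathbf 1_{a\ge\eta}\big\|_p\le C\varepsilon.\tag{10}$$

*Step 2: a contraction.* Let $\beta(z)=\sum_{j=2,3}\|H_{z,j}\|_{L^p([\eta/(8k),\,1/k])}$. Lemma 10 gives $\|\beta\|_{L^p(\pi)}\le C\varepsilon$. For a fixed pair, put
$$g_1(t)=\Phi_z(ta)-tb,\qquad g_2(t)=\Phi_{z'}(ta)-tb.$$
Let $Q^p=\int_J(|g_1|^p+|g_2|^p)\,dt$, and let $Q_0^p$ be the same integral over $[1/4,1/2]$. Since $g_1(t)+g_2(1-t)=\Delta(t)$,
$$Q\le2^{1/p}Q_0+\|\Delta\|_{L^p(J)}.$$

For $t\in[1/4,1/2]$ and $r=ta/(2k)$, we have
$$g_1(t)-\tfrac23g_1(\tfrac32t)=k\big(\phi_z(2r)-2\phi_z(r)\big)-\tfrac{2k}3\big(\phi_z(3r)-3\phi_z(r)\big).$$
The right side has $L^p$ norm at most $C\beta(z)$. The same holds for $g_2$ with $z'$ in place of $z$. As $\frac32t\in J$, it follows that
$$Q_0\le(2/3)^{1+1/p}Q+C(\beta(z)+\beta(z')).$$
Now $2^{1/p}(2/3)^{1+1/p}\le8/9$. Combining the two inequalities gives
$$Q\le C\big(\|\Delta\|_{L^p(J)}+\beta(z)+\beta(z')\big).\tag{11}$$

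*Step 3: the slopes agree.* Define the average slope
$$\sigma_z(s)=\frac1{\log2}\int_s^{2s}\frac{\Phi_z(r)}{r^2}\,dr,\qquad\lambda(z)=\sigma_z(1/4).$$
The function $\lambda(z)$ and its positive upper and lower bounds do not depend on $\eta$. The definition of $g_1$ gives $|\sigma_z(a/4)-b/a|\le CQ$. Also,
$$\sigma_z'(s)=\frac{\Phi_z(2s)-2\Phi_z(s)}{2s^2\log2},$$
so $|\sigma_z(a/4)-\lambda(z)|\le C\beta(z)$. By (10) and (11),
$$\|(b/a-\lambda(z))\mathbf 1_{a\ge\eta}\|_p\le C\varepsilon.\tag{12}$$

By symmetry of $b/a$, this implies $\|(\lambda(z)-\lambda(z'))\mathbf 1_{a\ge\eta}\|_p\le C\varepsilon$. For small $\eta$, balls of radius $\eta$ in $X$ have mass at most $1/4$. Hence, for any $z,z'$, the points $z''$ at $a$-distance at least $\eta$ from both have mass at least $1/2$. Averaging the triangle inequality over these $z''$ gives $\|\lambda(z)-\lambda(z')\|_p\le C\varepsilon$. Set $\lambda=\int\lambda(z)\,d\pi$. Jensen's inequality and (12) finish the proof. ∎

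### A.4 Short Distances

**Proof of Theorem 1.** Take $\eta=1/(4\Lambda)$. Write a pair of points of $X$ at distance $r\le3\eta$ as $(x,\exp_x(rv))$, with $v$ a unit vector. By Rauch's comparison theorem, $\mu\otimes\mu$ has density comparable to $r^{\dim X-1}$ in these coordinates. The reference measure is Liouville measure in $(x,v)$ times $dr$.

On $\{a<\eta\}$, extend the geodesic from $x$ through $x'$ by an independent length $\ell$, uniform on $[\eta,2\eta]$. Call its endpoint $x''$. The extension is minimizing, so $d_X(x,x'')=a+\ell$ and $d_X(x',x'')=\ell$.

The pair $(x,x'')$ has coordinates $(x,v,a+\ell)$. The pair $(x',x'')$ has radius $\ell$ and the unit vector obtained from $(x,v)$ by the geodesic flow for time $a$. This flow preserves Liouville measure, and both radii lie in $[\eta,3\eta]$. Therefore, restricted to $\{a<\eta\}$, both pairs have law at most $C\mu\otimes\mu$.

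Lift $x''$ to $z''$. The inequality $b(z,z')\ge b(z,z'')-b(z',z'')$ gives
$$(\lambda a-b)(z,z')\le|b-\lambda a|(z,z'')+|b-\lambda a|(z',z'').$$
Proposition 11 bounds the right side by $C\varepsilon$ in $L^p$. It also covers $\{a\ge\eta\}$ directly, so $\|(\lambda a-b)_+\|_p\le C\varepsilon$. Extending geodesics of $Y$ on $\{b<\eta\}$ gives $\|(b-\lambda a)_+\|_p\le C\varepsilon$ in the same way. Now apply (4). ∎

**Proof of Theorem 2.** Take $\eta=r_1/2$ and $\ell_z(r)=\log(\phi_z(r)/(\lambda r))$. On $\{\eta\le a\le2\eta\}$ we have
$$|\ell_z(a)|\le C(e+|b-\lambda a|).$$
This follows from (5) if $e\le U/2$, and from boundedness of $\ell_z(a)$ otherwise. Thus $[\ell]_{(\eta,2\eta)}\le C\varepsilon$ by (7) and Proposition 11.

For $r\le\eta$, we have $\ell_z(r)=\ell_z(2r)-H_{z,2}(r)$ and $F_z(2r)\ge(1+c)F_z(r)$. Hence
$$[\ell]_{(0,\eta)}\le\frac{[\ell]_{(0,\eta)}+[\ell]_{(\eta,2\eta)}}{1+c}+[H_{\cdot,2}]_{(0,\eta)}.$$
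All terms are finite, since $|\ell_z(r)|\le C\log(1/r)$. Lemma 10 gives $[\ell]_{(0,\eta)}\le C\varepsilon$.

Put $M=\max(U,V)$, so that $a,b\le CM^{1/N}$. We claim that
$$\|M^{1-1/N}(b-\lambda a)\|_p\le C\varepsilon.\tag{13}$$
On $\{a\ge\eta\}$, this follows from Proposition 11. On $\{e>U/2\}$, the integrand is at most $CM\le3Ce$ in absolute value. On the remaining pairs, use $|s-s'|\le\max(s,s')|\log(s/s')|$ and (5). They bound the integrand by
$$CU\,|\log(b/(\lambda a))|\le Ce+CU|\ell_z(a)|.$$
Together with (7), this proves (13).

The event $\{M\le\tau\}$ has probability at most $\tau$. Splitting on it gives
$$\|b-\lambda a\|_p\le C\tau^{1/N+1/p}+C\tau^{1/N-1}\varepsilon.$$
Take $\tau=\varepsilon^{p/(p+1)}$, or let $\tau\to0$ if $\varepsilon=0$, and apply (4). ∎

**Proof of Proposition 3.** Let $X$ be a Euclidean $N$-cube of diameter 1 with uniform measure $\mu$. Divide it into cubical cells of diameter $h$. Glue two copies of $X$ along all cell boundaries to obtain $Y$. Give $Y$ the length metric and the measure $\nu$ with half of its mass on each sheet.

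Projection to $X$ preserves the distance between two points unless they lie on opposite sheets of one cell. In that case their distance is at most $2h$. A geodesic between them projects to a segment with one reflection in a face of the cell.

To verify (1), project the pair $(\gamma_s,\gamma_t)$. For straight segments, it is a linear function of the projected endpoints, with Jacobian $|t-s|^N$. For reflected segments, it stays in the same cell and is piecewise affine. There are at most $6N$ pieces, each with the same absolute Jacobian. The projected law is therefore at most $(1+6N)|t-s|^{-N}\mu\otimes\mu$. Passing to $\nu\otimes\nu$ costs a factor of at most 4. So $X,Y\in\mathcal G(N,4+24N)$ for small $h$.

Couple the spaces by projection. If $a>2h$, then $a=b$ and $F_z(a)=G_z(b)$. The other pairs have mass at most $Ch^N$ and ranks at most $Ch^N$. This gives the bound on $\mathrm{RGW}_p$.

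We have $b\ge a$ everywhere. Pairs on opposite sheets near the center of a cell show that $\bar b-\bar a\asymp h^{N+1}$. The quantile functions $q_X\le q_Y$ of the distances agree outside $I=[0,Ch^N]$, and are $O(h)$ on $I$. Thus, for small $h$,
$$\int_I\big(q_Y/\bar b-q_X/\bar a\big)\ge ch^{N+1}.$$
Hölder's inequality gives $\|q_Y/\bar b-q_X/\bar a\|_{L^p(0,1)}\ge ch^{1+N/p}$. Every plan induces a coupling of the two distance laws, so this is a lower bound on $\overline{\mathrm{GW}}_p$. ∎

### A.5 Rank Inversion

**Proof of Proposition 5.** Put $s=d(z,v)$. Every candidate $w$ for $\mathrm{mid}(z,v)$ satisfies $d(w,v)\le d(w,z)+\delta$, so $d(z,w)\ge(s-\delta)/2$.

If $s<4\delta$, the candidate $v$ gives the upper bound. Otherwise apply (2) to $z,v$ with $r=s/2+2\delta$. The resulting point satisfies $d(w,v)\le s/2-\delta$ and $s/2+\delta\le d(z,w)\le s/2+3\delta$. It is a candidate by accuracy of $\preceq_w$. The first candidate is therefore within $s/2+4\delta$ of $z$.

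For the second claim, every $w\in B(z,v)$ satisfies $d(z',w)\ge d(z,z')-s-\delta$. If $s<3\delta$, the point $w=v$ gives the upper bound. Otherwise apply (2) to $z,z'$ with $r=\min\{s-3\delta,d(z,z')\}$. Then $d(z,w)\le s-2\delta$, so $w\in B(z,v)$. Moreover, $d(z',w)\le(d(z,z')-s)_++4\delta$. ∎

**Proof of Proposition 6.** The error is zero at $t=1$. By induction and Proposition 5, it is at most $11\delta+4\delta=15\delta$ when $t\le1/2$. The operation near minimizes distance up to $\delta$. Hence, when $1/2<t<1$, the error is at most $15\delta+6\delta+\delta=22\delta$. ∎

**Proof of Theorem 4.** All implicit constants are absolute. The output lies in $[0,1]$, so we may assume that $\delta$ is small. By (2), the distances from an endpoint of a diameter are $\delta$-dense in $[0,1]$. Thus $1/n\le2\delta$. Also $d(z,v)\le L_z+\delta$ for all $v$, so $L_z\ge1/2-\delta$. Put $L=L_o$.

In Step 1, Proposition 6 shows that a mark $t$ is counted if $tL_z<d(z,v)-23\delta$. It is not counted if $tL_z>d(z,v)+23\delta$. Hence $\rho_z(v)=d(z,v)/L_z+O(\delta)$, and both rows of $E$ equal $d/L+O(\delta)$.

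In Step 2, the triangle inequality gives $d(z,z')\ge L/2-O(\delta)$. Proposition 5 then gives
$$S(z,v)=\min\{1/2,\ d(z,v)/L\}+O(\delta).$$

In Step 3, put $\ell=L_z/(4L)\le1/2+O(\delta)$ and $s=d(z,v)/L$. By Propositions 5 and 6, the $j$th summand is $(\ell-(j\ell-s)_+)_++O(\delta)$. The main term is the length of $[(j-1)\ell,j\ell]\cap[0,s]$. Therefore
$$T(z,v)=\min\{s,4\ell\}+O(\delta)=d(z,v)/L+O(\delta).$$
Dividing by the maximum proves the error bound.

For the lower bound, take $Z=\{0,\dots,m\}$ with $m\ge2$ and $\delta=1/m$. For $i\ne j$, consider the metrics $|i-j|/m$ and $(|i-j|+1)/(m+1)$. Both are $\delta$-geodesic with diameter 1, and they order all pairs identically. They differ by at least $\delta/3$ on adjacent points. Any output is therefore at least $\delta/6$ away from one of them. ∎

**Proof of Corollary 7.** Fix two elements of $\mathcal R$. Include them in a finite set $Z\subset\mathcal R$ whose projections are $\delta$-dense and have diameter 1. Both $d_X$ and $d_Y$ induce $\delta$-geodesic pseudometrics on $Z$.

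Sort each row by $d_X+d_Y$. Suppose an earlier point were farther by more than $\delta$ in one metric. It would then be nearer by more than $\delta$ in the other, contrary to the hypothesis. So these orders are $\delta$-accurate for both metrics, and the single output of Algorithm 1 is within $C\delta$ of both. ∎

### A.6 Corrupted Samples

**Proof of Theorem 8.** Write $W_1$ for the 1-Wasserstein distance, and $\widetilde X$ for $X$ with its rank cost.

*Parts (i) and (ii).* Put $U_{ij}=F_{x_i}(d(x_i,x_j))$ and $V_{ij}=F_{x_i}(h_i(\mathbf C_{ij}))$. By Lemma 9, the expected average of $|U_{ij}-V_{ij}|$ is at most $C\kappa$.

In each row, $V$ and $\widetilde{\mathbf C}$ are similarly ordered. Their mean absolute difference is therefore the $W_1$ distance between their empirical laws. The empirical distribution function of a row of $U$ has variance and bias $O(1/n)$ relative to the uniform one. Its expected $W_1$ distance from the uniform law is thus $O(n^{-1/2})$. The triangle inequality gives
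$$\mathbb E\,\frac1{n^2}\sum_{i,j}|\widetilde{\mathbf C}_{ij}-U_{ij}|\le C(\kappa+n^{-1/2}).$$
For pooled ranks, apply the same argument to the whole matrix. The variance is still $O(1/n)$, since entries with disjoint indices are independent.

By Lemma 9 and inclusion of balls, the rank cost is $C$-Lipschitz in both variables. Hence $\mathrm{GW}_1(U,\widetilde X)\le CW_1(\mu_n,\mu)$, where $\mu_n$ is the empirical measure. The lower mass bound gives covering numbers at most $Cr^{-N}$. For $N>2$, this implies $\mathbb EW_1(\mu_n,\mu)\le Cn^{-1/N}$ (Dudley, 1969). Thus
$$\mathbb E\,\mathrm{GW}_1(\widetilde{\mathbf C},\widetilde X)\le C(\kappa+n^{-1/N}).$$
Part (i) follows from the triangle inequality.

For (ii), choose $\hat X$ to minimize $\mathrm{GW}_1(\widetilde{\mathbf C},\widetilde{X'})$ within $1/n$, over $X'$ in a countable dense subset of $\mathcal M(N,\Lambda)$. Then $\mathbb E\,\mathrm{RGW}_1(\hat X,X)\le C(\kappa+n^{-1/N})$, and Theorem 1 applies.

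*Part (iii).* Use the sphere $S^N\subset\mathbb R^{N+1}$, with the angular distance divided by $\pi$. Consider even densities in $[1/2,3/2]$ relative to the uniform measure. These spaces lie in $\mathcal M(N,\Lambda)$ for large $\Lambda$, and all have mean distance $1/2$.

If $\overline{\mathrm{GW}}_1(\mu,\nu)<s$ for two such measures, some coupling satisfies
$$\mathbb E|\langle x,x'\rangle-\langle y,y'\rangle|\le Cs.\tag{14}$$
Multiply the difference by $x'$ and average over $(x',y')$. Since $\Sigma_\mu=\mathbb E[x'x'^\top]\succeq cI$, we get $\mathbb E|x-Ay|\le Cs$ for $A=\Sigma_\mu^{-1}\mathbb E[x'y'^\top]$. Hence, for the Euclidean norm,
$$W_1(\mu,A_\sharp\nu)\le Cs,\qquad\|A\|\le C.\tag{15}$$

Choose $2m$ sets, each a union of two antipodal caps of radius $h\asymp m^{-1/N}$, with all caps $h$-separated. Group the sets into $m$ pairs. In each pair, assign the densities $1/2$ and $3/2$ in either order, and use density 1 elsewhere.

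The Varshamov-Gilbert bound gives $\exp(cm)$ assignments, any two of which differ on at least $m/8$ pairs. Test functions equal to $\pm ch$ on the caps show that these measures are $c_1h$-separated in $W_1$.

Fix one of them, $\nu$, and a small $c_2>0$. Each member within $c_2h$ of $\nu$ in $\overline{\mathrm{GW}}_1$ has a matrix $A$ as in (15). By the $W_1$ separation, distinct members have matrices at least $c_2h$ apart. So there are at most $Ch^{-(N+1)^2}$ such members. For large $m$, we can therefore retain $\exp(c'm)$ measures that are $c_2h$-separated in $\overline{\mathrm{GW}}_1$.

Their $n$-fold products have pairwise Kullback-Leibler divergence at most $n\log3$. Take $m=Kn$ for a large constant $K$. Fano's inequality (Tsybakov, 2009) gives risk at least $cn^{-1/N}$, even if the sample points themselves are observed.

Finally, let $\mu$ be uniform, and let $\nu$ have density $1+\kappa(y_1^2-y_2^2)/2$. Their total variation distance is at most $\kappa/4$. By maximal coupling, the exact distance matrix of a sample from $\mu$ is a $\kappa$-corrupted sample of both spaces.

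On the other hand, $\Sigma_\nu=I/(N+1)+c_N\kappa\,\mathrm{diag}(1,-1,0,\dots,0)$ with $c_N>0$. For every coupling, Jensen's inequality gives
$$\mathbb E|\langle x,x'\rangle^2-\langle y,y'\rangle^2|\ge\mathbb E\Big|\frac1{N+1}-y^\top\Sigma_\nu y\Big|\ge c\kappa.$$
By (14), $\overline{\mathrm{GW}}_1(\mu,\nu)\ge c\kappa$. The observations have the same law, so every estimator has risk at least $c\kappa/2$ for one of the two spaces. Combining the two lower bounds proves (iii). ∎
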